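# Sharp Complexity Bounds for Tracing a Riemannian Bi-objective Pareto Front from One Point under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations are needed to approximate the whole Pareto front of a bi-objective problem on a Riemannian manifold, starting from one endpoint of the Pareto set. The objectives may be nonconvex. We assume that they have $r\ge3$ bounded derivatives and that every weighted sum grows quadratically, with modulus $1/\kappa$, away from its minimizer. In any dimension, accuracy $\varepsilon$ is then reached with
$$O\big(\kappa^{r/(2r-4)}+(\kappa^r/\varepsilon)^{1/(2r-2)}\big)$$
evaluations of derivatives of order less than $r$. For large $\kappa$ and small $\varepsilon$, no deterministic or randomized method does better on spheres of dimension at least $C\log\kappa$, even with derivatives of all orders. For $r=3,4$, the bound is attained by Newton continuation and cubic Hermite interpolation with an explicit adaptive choice of weights. For $r\ge5$ and $\varepsilon\le\kappa^{-2}$, cubic Hermite interpolation needs $\Theta(\kappa^{3/4}\varepsilon^{-1/8})$ anchor points in the worst case on these spheres, and is no longer optimal. At high accuracy the lower bound persists, up to a power of $\log\kappa$, for strongly convex objectives on Euclidean space.

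## 1 Introduction

A problem with several conflicting objectives is solved by describing its Pareto front, the set of trade-offs that cannot be improved. Computing many points of the front independently is expensive. Continuation methods reduce the cost by following the curve of solutions from a known point [3, 4, 5].

Let $\mathcal M$ be a Riemannian manifold. We study the problem
$$\min_{x\in\mathcal M}F(x):=(f_1(x),f_2(x))\tag{1}$$
through its weighted sums and their minimizers,
$$\varphi_t:=(1-t)f_1+tf_2,\qquad \gamma(t):=\operatorname*{arg\,min}_{x\in\mathcal M}\varphi_t(x),\qquad t\in[0,1].\tag{2}$$

Liu, Absil and Chen [1] asked how the whole front can be obtained efficiently from a single initial point. Their manifold Pareto front approximation (MPFA) method computes anchor points on $\gamma$ by Newton's method at equally spaced weights, and joins them by Zimmermann's cubic Hermite scheme [2]. They prove convergence when every weighted sum has a unique minimizer with invertible Hessian. Their error bound depends on a modulus of continuity of $\dot\gamma$, so it does not say how many anchors a problem of given conditioning needs, or whether another method could use fewer evaluations.

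We answer both questions. Uniqueness and nondegeneracy are quantified by the growth condition
$$\varphi_t(x)-\varphi_t(\gamma(t))\ge\frac1{2\kappa}\operatorname{dist}(x,\gamma(t))^2,$$
and smoothness by unit bounds on the derivatives up to order $r\ge3$. Section 2 defines this class and the accuracy $\varepsilon$, which is measured in objective values. The governing quantity is
$$Q_r(\kappa,\varepsilon):=\kappa^{\frac r{2r-4}}+\Big(\frac{\kappa^r}{\varepsilon}\Big)^{\frac1{2r-2}}.\tag{3}$$
The first term is the cost of not losing the curve, and is present even at constant accuracy. The second is the cost of resolving it.

Our results for this class are the following. All lower bounds are for large $\kappa$ and small $\varepsilon$.

- On every manifold satisfying a normalization of scale, $O(Q_r)$ evaluations suffice (Theorem 2). On spheres of dimension at least $C\log\kappa$, every randomized method needs $\Omega(Q_r)$ evaluations (Theorem 3). These statements count evaluations and not arithmetic operations.
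- An adaptive version of MPFA, with three Newton steps per anchor, attains $O(Q_r)$ for $r=3$ and $r=4$ (Theorem 1).
- On the same spheres, any scheme whose pieces are each spanned by $m$ vectors needs $\Omega(\min\{\varepsilon^{-1/2},\kappa^{1-1/m}\varepsilon^{-1/(2m)}\})$ pieces, however large $r$ is (Theorem 4). Cubic Hermite interpolation has $m=4$.
- For $\varepsilon\le\kappa^{-6r}$, strong convexity of both objectives lowers the complexity by at most a power of $\log\kappa$, in Euclidean dimension at least $C\log\log\kappa$ (Theorem 5).

| $r$ | Optimal number of evaluations | Anchors of adaptive MPFA |
|---|---|---|
| 3 | $\kappa^{3/2}+\kappa^{3/4}\varepsilon^{-1/4}$ | the same |
| 4 | $\kappa+\kappa^{2/3}\varepsilon^{-1/6}$ | the same |
| 5 | $\kappa^{5/6}+\kappa^{5/8}\varepsilon^{-1/8}$ | $\kappa+\kappa^{3/4}\varepsilon^{-1/8}$ |

Earlier complexity results mainly concern convex problems in Euclidean space. Piecewise constant approximations with $O(\varepsilon^{-1/2})$ grid points, and lower bounds for such approximations, appear in [6, 7]. Newton path following for strongly convex objectives is analyzed in [8]. Liu and Grigas [9] reach a gradient residual $\epsilon$ along the whole path with $O(\epsilon^{-1})$ Hessian evaluations, and with $O(\epsilon^{-1/2})$ under further smoothness. For fixed $\kappa$, Theorem 1 with $\varepsilon=\epsilon^2/2$ gives $O(\epsilon^{-1/2})$ for $r=3$ and $O(\epsilon^{-1/3})$ for $r=4$. Dong, Grigas and Gupta [10] obtain rates in terms of the smoothness of the path itself. Complicated convex paths are constructed in [11, 12]. The exponent of $\varepsilon$ in (3) is the one that interpolation theory suggests. To our knowledge, the joint dependence on $\kappa$, $\varepsilon$ and $r$ and the matching lower bounds are new.

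Several ingredients have precedents. The step rule uses a Hessian norm, as interior-point methods do [13]. Our bound on third derivatives resembles one that Nesterov proved for convex functions [14], and our length bound has an analogue for eigenvector paths [15]. The frequency doubling in Section 5 is modeled on Nesterov's Chebyshev–Rosenbrock function [16]. Hidden paths, chains of random directions and hidden bumps are established tools for lower bounds [17, 18, 19].

Section 2 fixes the setting. Section 3 describes the adaptive method, and Section 4 proves the upper bounds. Section 5 constructs the hard problems, and Section 6 concludes.

## 2 Preliminaries

This section defines the problem class and records two properties of $\gamma$. Riemannian notation follows [20]. Derivatives are measured in operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line. They never depend on the dimension.

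The manifold $\mathcal M$ is complete and connected, and is scaled so that
$$\tfrac12|\xi-\xi'|\le\operatorname{dist}(\operatorname{Exp}_x\xi,\operatorname{Exp}_x\xi')\le2|\xi-\xi'|\qquad(x\in\mathcal M,\ |\xi|,|\xi'|\le1).\tag{4}$$
This holds for $\mathbb R^d$, for the unit sphere $\mathbb S^d$, and for every compact manifold after multiplying the metric by a constant. Put $u:=f_2-f_1$, so that $\varphi_t=f_1+tu$, and
$$\operatorname{gap}_t(x):=\varphi_t(x)-\min\varphi_t .$$

**Definition 1.** Let $r\ge3$ be an integer, $\kappa\ge1$ and $\sigma:=1/\kappa$. The class $\mathcal F_r(\kappa)$ consists of the pairs of $C^r$ functions with the following properties.

**(A1)** For every $x$, on the unit ball of $T_x\mathcal M$, the derivatives of $f_i\circ\operatorname{Exp}_x$ of orders $2,\dots,r$ and those of $u\circ\operatorname{Exp}_x$ of orders $1,\dots,r$ have norm at most 1.

**(A2)** Each $\varphi_t$, $t\in[0,1]$, has a minimizer $\gamma(t)$, and $\operatorname{gap}_t(x)\ge\frac\sigma2\operatorname{dist}(x,\gamma(t))^2$ for all $x$.

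**(A3)** $u(\gamma(0))-u(\gamma(1))\le1$, that is, the width and height of the front add up to at most 1.

**Remark 1.** On a compact manifold, (A1) and (A3) hold after scaling the objectives. By compactness, (A2) holds for some $\kappa$ exactly when every $\varphi_t$ has a unique minimizer with invertible Hessian. This is the hypothesis of [1]. The family $f_1+\mu f_2$, $\mu\in[\mu_{\min},\mu_{\max}]$, used there has the form (2) if its two extreme members are taken as the objectives.

**Definition 2.** Let $\mathbf 1=(1,1)$. A continuous curve $\tilde\gamma:[0,1]\to\mathcal M$ is an *$\varepsilon$-approximation* for (1) if

**(i)** for every $x\in\mathcal M$ there is $t$ with $F(\tilde\gamma(t))\le F(x)+\varepsilon\mathbf 1$ componentwise;

**(ii)** there are no $x$ and $t$ with $F(x)+\varepsilon\mathbf 1<F(\tilde\gamma(t))$ componentwise.

A *method* is given $\mathcal M,r,\kappa,\varepsilon$ and $\gamma(0)$. It queries points adaptively and then returns a curve. In the upper bounds, a query returns the derivatives of $f_1,f_2$ of order less than $r$. In the lower bounds, it may return anything determined by their germs at the query point. A randomized method must return an $\varepsilon$-approximation with probability at least $2/3$ on every instance.

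**Lemma 1.** For a pair in $\mathcal F_r(\kappa)$, the curve $\gamma$ is continuously differentiable and has length at most $\sqrt\kappa$. Moreover, the function
$$\Lambda(t):=\big\langle\operatorname{grad}u,(\operatorname{Hess}\varphi_t)^{-1}\operatorname{grad}u\big\rangle_{\gamma(t)}^{1/2}$$
satisfies $\int_0^1\Lambda\,dt\le1$.

*Proof.* Adding (A2) for two weights $t<t'$ gives
$$\sigma\operatorname{dist}(\gamma(t),\gamma(t'))^2\le(t'-t)\big(u(\gamma(t))-u(\gamma(t'))\big).$$
Since $u$ is 1-Lipschitz, $\gamma$ is $\kappa$-Lipschitz. By (A2), $\operatorname{Hess}\varphi_t(\gamma(t))\succeq\sigma I$. The implicit function theorem then gives $\dot\gamma=-(\operatorname{Hess}\varphi_t)^{-1}\operatorname{grad}u$, as in [1]. Hence
$$\sigma|\dot\gamma|^2\le\Lambda^2=-(u\circ\gamma)'.$$
By (A3), $\int_0^1\Lambda^2dt\le1$. The Cauchy–Schwarz inequality gives both claims. ∎

**Lemma 2.** If $\tilde\gamma$ is continuous and $\operatorname{gap}_t(\tilde\gamma(t))\le\varepsilon$ for all $t\in[0,1]$, then $\tilde\gamma$ is an $\varepsilon$-approximation.

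*Proof.* A violation of (ii) would give $\varphi_t(x)+\varepsilon<\varphi_t(\tilde\gamma(t))$.

For (i), fix $x$. If $u(\tilde\gamma(t))=u(x)$ for some $t$, both components of $F(\tilde\gamma(t))-F(x)$ equal $\varphi_t(\tilde\gamma(t))-\varphi_t(x)\le\varepsilon$. Otherwise $u\circ\tilde\gamma-u(x)$ has constant sign. If it is negative, take $t=0$ and use $f_2=f_1+u$. If it is positive, take $t=1$. ∎

With $\varepsilon=0$, Lemma 2 shows that $F(\gamma([0,1]))$ is the entire Pareto front.

## 3 Adaptive MPFA Method

We now modify MPFA so that the spacing of the weights follows $\Lambda$. The required quantity is a by-product of the velocity computation. In this section $r\in\{3,4,5\}$, and
$$E:=\sigma^3\quad(r=3),\qquad E:=\sigma^2\quad(r=4,5).$$
Below, $\alpha_0>0$ is a sufficiently small absolute constant.

**Algorithm 1 (Adaptive MPFA).**

1. Set $t_0=0$, $x_0=\gamma(0)$ and $\alpha=\alpha_0\min\{1,(\varepsilon/E)^{1/(2r-2)}\}$. Repeat Steps 2–5 for $i=0,1,\dots$ while $t_i<1$.
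2. On $T_{x_i}\mathcal M$, write $\psi_t=\varphi_t\circ\operatorname{Exp}_{x_i}$, $\hat u=u\circ\operatorname{Exp}_{x_i}$ and $v(\xi,t)=-\nabla^2\psi_t(\xi)^{-1}\nabla\hat u(\xi)$.
3. Set $\Lambda_i=\big(-\langle\nabla\hat u(0),v(0,t_i)\rangle\big)^{1/2}$ and
$$t_{i+1}=\min\Big\{1,\ t_i+\frac{\alpha}{\max\{\kappa,\Lambda_i/\sqrt E\}}\Big\}.$$
4. Apply three Newton steps to $\psi_{t_{i+1}}$, starting at $0$. Call the result $\xi_i$ and set $x_{i+1}=\operatorname{Exp}_{x_i}\xi_i$.
5. Let $\Gamma_i$ be the cubic with values $0,\xi_i$ and derivatives $v(0,t_i),v(\xi_i,t_{i+1})$ at $t_i,t_{i+1}$. Set $\tilde\gamma=\operatorname{Exp}_{x_i}\circ\,\Gamma_i$ on $[t_i,t_{i+1}]$.

**Remark 2.** Each anchor costs three evaluations of gradients and Hessians. With exact anchors, Step 5 is the scheme of [2], based at the left endpoint. Our analysis covers the inexact anchors of Step 4.

The next lemma shows that, after an affine change of variables, the problem near $\gamma(t)$ has no dependence on $\kappa$. For $r\ge4$ the reason is that minimality forces the third derivative to be small wherever the second one is.

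**Lemma 3.** There are absolute constants $c_0,C>0$ with the following property. Consider a pair in $\mathcal F_r(\kappa)$, a weight $\bar t\in[0,1]$, and a point $x$ with $\operatorname{gap}_{\bar t}(x)\le c_0E$. Put
$$\psi_t=\varphi_t\circ\operatorname{Exp}_x,\quad\xi^*=\operatorname{Log}_x\gamma(\bar t),\quad H=\nabla^2\psi_{\bar t}(\xi^*),\quad h=\frac1{\max\{\kappa,\Lambda(\bar t)/\sqrt E\}},$$
$$G(\eta,\theta)=E^{-1}\psi_{\bar t+h\theta}\big(\xi^*+\sqrt E\,H^{-1/2}\eta\big).$$
Then:

**(i)** $\nabla_\eta G(0,0)=0$ and $\nabla_\eta^2G(0,0)=I$;

**(ii)** for $|\eta|\le1/8$ and $|\theta|\le1$, all derivatives of $\nabla_\eta G$ of order at most $r-1$ are bounded by $C$;

**(iii)** the vector $\eta_0$ that represents $x$ satisfies $|\eta_0|^2\le4\operatorname{gap}_{\bar t}(x)/E$.

*Proof.* Let $\ell=\sqrt{E/\sigma}$, so that $\ell=\sigma$ for $r=3$ and $\ell=\sqrt\sigma$ otherwise. Write $|\xi|_H^2=\langle\xi,H\xi\rangle$. By (A2), $|\xi^*|\le\sqrt{2c_0}\,\ell\le1/4$. By (A1), (A2) and (4),
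$$\tfrac\sigma4I\preceq H\preceq I,\qquad\|\sqrt E\,H^{-1/2}\|\le2\ell .$$
Statement (i) is immediate.

(ii) First take $\theta=0$. If $r=3$, then $\|D^3_\eta G\|\le(2\ell)^3/E=8$.

If $r\ge4$, then $\|D_\eta^jG\|\le(2\ell)^j/E\le2^j$ for $4\le j\le r$. It remains to bound the third derivative at $\eta=0$. For a unit vector $e$, let $a=|e|_H^2\le1$ and $b=D^3\psi_{\bar t}(\xi^*)[e,e,e]$. Since $\xi^*$ is a minimizer, Taylor's formula in the directions $\pm e$ gives
$$0\le\tfrac12as^2-\tfrac16|b|s^3+\tfrac1{24}s^4\qquad(0\le s\le\tfrac12).$$
Taking $s=\sqrt a/2$ yields $|b|\le7\sqrt a$. Thus
$$|D^3\psi_{\bar t}(\xi^*)[\xi,\xi,\xi]|\le7|\xi|_H|\xi|^2\le28|\xi|_H^3/\sqrt E.\tag{5}$$
By polarization, $D^3_\eta G(0,0)$ is bounded.

The function $G$ is affine in $\theta$, with coefficient $h\hat u/E$, where $\hat u=u\circ\operatorname{Exp}_x$. Since $\gamma(\bar t)$ is a critical point of $\varphi_{\bar t}$, the number $\Lambda(\bar t)$ can be computed in any chart. The $\eta$-gradient of the coefficient at $0$ therefore has norm $h\Lambda(\bar t)/\sqrt E\le1$. Its derivatives of order $2\le j\le r$ are at most $\sigma(2\ell)^j/E\le2^j$. This proves (ii).

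(iii) Expand $\psi_{\bar t}(0)$ about $\xi^*$. Use (A1) if $r=3$, and (A1) with (5) if $r\ge4$. In both cases,
$$\operatorname{gap}_{\bar t}(x)\ge\big(\tfrac12-C|\xi^*|/\ell\big)|\xi^*|_H^2\ge\tfrac14|\xi^*|_H^2$$
when $c_0$ is small. Finally, $|\xi^*|_H^2=E|\eta_0|^2$. ∎

## 4 Error and Complexity Analysis

We first analyze Algorithm 1. We then give a second method, which models the objectives instead of interpolating the curve and attains (3) for every $r$.

**Theorem 1.** Let $\mathcal M$ satisfy (4), let $r\in\{3,4,5\}$ and let $\varepsilon>0$. For every pair in $\mathcal F_r(\kappa)$, Algorithm 1 is well defined and returns a continuous curve with $\operatorname{gap}_t(\tilde\gamma(t))\le\varepsilon$ for all $t$. The number of anchors is at most
$$CE^{-1/2}\max\{1,(E/\varepsilon)^{1/(2r-2)}\}.$$
This is $O(Q_r(\kappa,\varepsilon))$ for $r=3,4$, and $O(\kappa+\kappa^{3/4}\varepsilon^{-1/8})$ for $r=5$.

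*Proof.* We prove by induction that
$$\operatorname{gap}_{t_i}(x_i)\le\alpha^8E.\tag{6}$$
This holds for $i=0$. Assume it for $i$, and apply Lemma 3 at $(x_i,t_i)$. Then $|\eta_0|\le2\alpha^4$. Newton's method, the velocities and Hermite interpolation commute with affine changes of variables, so we work with $G$.

By Lemma 3, $\frac12I\preceq\nabla^2_\eta G\preceq2I$ on a neighborhood of $(0,0)$ of absolute size. In a smaller such neighborhood, the zeros of $\nabla_\eta G$ form a curve $\eta(\theta)$ with $\eta(0)=0$. Differentiating $\nabla_\eta G(\eta(\theta),\theta)=0$ shows that its first $r-1$ derivatives are bounded by $C$. Since $\gamma$ is continuous, $\eta(\theta)$ represents $\gamma(t_i+h\theta)$.

*Step length.* Define
$$\mu(\eta,\theta)=\max\big\{h\kappa,\ |(\nabla_\eta^2G)^{-1/2}\partial_\theta\nabla_\eta G|\big\}.$$
This function is $C$-Lipschitz near the origin, and $\mu(0,0)=1$. Unless it is truncated at $t=1$, the step in the variable $\theta$ is $\alpha/\mu(\eta_0,0)\in[\alpha/2,2\alpha]$. For such a step,
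$$\int_{t_i}^{t_{i+1}}\max\{\kappa,\Lambda(t)/\sqrt E\}\,dt=\int\mu(\eta(\theta),\theta)\,d\theta\ge\frac\alpha4.\tag{7}$$

*Newton steps.* The starting point $\eta_0$ is within $C\alpha$ of the new minimizer. By quadratic convergence, three steps leave an error of at most $C\alpha^8$. Hence $\operatorname{gap}_{t_{i+1}}(x_{i+1})\le C\alpha^{16}E$, which gives (6) for small $\alpha_0$.

*Interpolation.* Cubic Hermite interpolation reproduces the Taylor polynomial of $\eta(\cdot)$ of degree $r-2\le3$. With exact data, its error on an interval of length at most $2\alpha$ is therefore $O(\alpha^{r-1})$. The values and derivatives actually used are wrong by $O(\alpha^4)$, because $-(\nabla_\eta^2G)^{-1}\partial_\theta\nabla_\eta G$ is Lipschitz. The total error is thus $O(\alpha^{r-1})$. Since $\eta(\theta)$ is a critical point and $\nabla^2_\eta G\preceq2I$,
$$\operatorname{gap}_t(\tilde\gamma(t))\le CE\alpha^{2r-2}\le\varepsilon .$$

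By Lemma 1, the integral in (7) over all of $[0,1]$ is at most $\kappa+E^{-1/2}\le2E^{-1/2}$. There are consequently at most $1+8/(\alpha\sqrt E)$ steps. ∎

The second method is defined for all $r\ge3$. It requires global minimization of polynomials, and we use it only to count evaluations.

**Algorithm 2 (Continuation of Taylor models).**

1. Set $t_0=0$, $x_0=\gamma(0)$ and
$$\delta=\min\{(\sigma/160)^{1/(r-2)},(\sigma\varepsilon/24)^{1/(2r-2)}\},\qquad\varepsilon'=8\delta^{2r-2}/\sigma .$$
Repeat Steps 2–3 while $t_i<1$.
2. Query $x_i$. For each $t$, let $p_{i,t}$ be the Taylor polynomial of degree $r-1$ of $\varphi_t\circ\operatorname{Exp}_{x_i}$ at $0$, restricted to $|\xi|\le\delta$.
3. Let $t_{i+1}$ be the first $t\in[t_i,1]$ at which $p_{i,t}$ has a minimizer $\hat\xi$ with $|\hat\xi|\ge\delta/2$, and set $x_{i+1}=\operatorname{Exp}_{x_i}\hat\xi$. If there is no such $t$, set $t_{i+1}=1$.
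4. Return any continuous curve that on each $[t_i,t_{i+1}]$ has the form $\operatorname{Exp}_{x_i}\xi(t)$, with $|\xi(t)|\le\delta$ and $p_{i,t}(\xi(t))\le\min p_{i,t}+\varepsilon'$.

**Theorem 2.** Let $\mathcal M$ satisfy (4), let $r\ge3$ and let $\varepsilon>0$. For every pair in $\mathcal F_r(\kappa)$, Algorithm 2 is well defined, makes at most $CQ_r(\kappa,\varepsilon)$ queries, and returns a continuous curve with $\operatorname{gap}_t(\tilde\gamma(t))\le\varepsilon$ for all $t$.

*Proof.* Let $\psi_t=\varphi_t\circ\operatorname{Exp}_{x_i}$. By (A1), $\psi_t-p_{i,t}$ is $\delta^{r-1}$-Lipschitz on the ball $|\xi|\le\delta$. Suppose that $\gamma(t)=\operatorname{Exp}_{x_i}\xi^*$ with $|\xi^*|\le\delta$. Every minimizer $\hat\xi$ of $p_{i,t}$ then satisfies
$$\tfrac\sigma8|\hat\xi-\xi^*|^2\le\psi_t(\hat\xi)-\psi_t(\xi^*)\le\delta^{r-1}|\hat\xi-\xi^*|.$$
It follows that
$$|\hat\xi-\xi^*|\le8\delta^{r-1}/\sigma\le\delta/20,\qquad p_{i,t}(\xi^*)\le\min p_{i,t}+\varepsilon'.\tag{8}$$

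Assume inductively that $\operatorname{dist}(x_i,\gamma(t_i))\le\delta/10$. The set of weights in Step 3 is closed, so $t_{i+1}$ is well defined. As long as $t<t_{i+1}$ and $\gamma(t)$ is in the ball, (8) gives $|\xi^*|\le0.55\,\delta$. By continuity, $\gamma$ stays in the ball on all of $[t_i,t_{i+1}]$.

If $t_{i+1}<1$, then (8) and (4) give $\operatorname{dist}(x_{i+1},\gamma(t_{i+1}))\le\delta/10$, which continues the induction. They also give $\operatorname{dist}(x_i,\gamma(t_{i+1}))\ge0.45\,\delta$. Thus $\gamma$ travels at least $0.35\,\delta$ during the step. By Lemma 1, the number of queries is at most $1+3\sqrt\kappa/\delta\le CQ_r$.

By (8), $\gamma$ itself is admissible in Step 4, so an admissible curve exists. For any admissible curve, $g=\operatorname{gap}_t(\tilde\gamma(t))$ satisfies
$$g\le\varepsilon'+\delta^{r-1}|\xi(t)-\xi^*|\le\varepsilon'+\delta^{r-1}\sqrt{8g/\sigma}=\varepsilon'+\sqrt{\varepsilon'g}.$$
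Hence $g\le3\varepsilon'\le\varepsilon$. ∎

By Lemma 2, both algorithms return $\varepsilon$-approximations.

## 5 Hard Test Problems

We now show that these bounds are sharp. All lower bounds use Definition 2, so the returned curve need not be parameterized by the weight. Fix an even smooth function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

### 5.1 A Long Pareto Set on the Sphere

The first task is to attain the length bound of Lemma 1 in a bounded region, with bounded derivatives and well separated strands.

Let $\nu$ be either $1/2$ or $\min\{1/2,2/r\}$, and let $k$ be a large integer. Define
$$\rho_j=2^{-\nu j+\frac\nu2\min\{j,k-j\}}\quad(0\le j\le k),\qquad\rho=\rho_k=2^{-\nu k},\qquad V=2^k\rho .$$
We assume $\rho\le1/16$. We have $2^{\nu/2}\le\rho_j/\rho_{j+1}\le2^{3/4}$ and $2^{-j}\rho_j^{-2}\le2^{-\nu\min\{j,k-j\}}$. Therefore
$$\sum_j\rho_j\le C,\qquad\sum_j2^j\rho_j\le CV,\qquad\sum_j2^{-j}\rho_j^{-2}\le C.\tag{9}$$

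Write $x=(s,w,z_0,\dots,z_k)\in\mathbb R^2\times\mathbb C^{k+1}=\mathbb R^{2k+4}$ and $\zeta_j=z_j/\rho_j$. In formulas involving $x$, the letter $s$ denotes its first coordinate. Put
$$Z(s)=\big(s,1,\rho_0e^{\mathrm is},\rho_1e^{2\mathrm is},\dots,\rho_ke^{2^k\mathrm is}\big),$$
$$P_0(x)=(w-1)^2+|z_0-e^{\mathrm is}|^2+\sum_{j<k}\rho_j^4|\zeta_{j+1}-\zeta_j^2|^2+\sum_{j\le k}\rho_j^4(|\zeta_j|^2-1)^2 .$$
Then $P_0(Z(s))=0$. By (9), $|Z^{(l)}|\le C\rho2^{kl}$ for $l\ge1$, so $Z$ is $CV$-Lipschitz.

**Lemma 4.** On every fixed ball, the derivatives of $P_0$ of order at most $r$ are bounded independently of $k$. For all $x$,
$$|x-Z(s)|\le CV\sqrt{P_0(x)}.$$

*Proof.* The two sums in $P_0$ are the squared norms of the maps
$$\big((\rho_j^2/\rho_{j+1})z_{j+1}-z_j^2\big)_j\qquad\text{and}\qquad\big(|z_j|^2-\rho_j^2\big)_j .$$
The constant, linear and quadratic parts of these maps have norms bounded independently of $k$. This proves the first claim.

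Let $\Pi=\sqrt{P_0(x)}$ and write $\zeta_j=|\zeta_j|\omega_j$ with $|\omega_j|=1$. Both $|\zeta_j-\omega_j|$ and $|\zeta_j^2-\omega_j^2|$ are at most $\Pi/\rho_j^2$. Hence the errors $e_j=|\omega_j-e^{2^j\mathrm is}|$ satisfy
$$e_0\le2\Pi,\qquad e_{j+1}\le2e_j+3\Pi/\rho_{j+1}^2 .$$
The last bound in (9) gives $e_j\le C2^j\Pi$, and then $|\zeta_j-e^{2^j\mathrm is}|\le C2^j\Pi$. Multiply by $\rho_j$, sum using (9), and note that $|w-1|\le\Pi$. ∎

The next lemma extends rapidly varying data from the curve $Z$ to the surrounding space.

**Lemma 5.** Let $0<\delta\le\rho$. Let $p$ be a smooth vector-valued function on $\mathbb R$ that is constant on $(-\infty,1/4]$ and on $[1/2,\infty)$. Assume $|p|\le1$ and $|p^{(l)}|\le C(V/\delta)^l$ for $l\le r$. Then there is a smooth function $\hat p$ on $\mathbb R^{2k+4}$ such that:

**(i)** $\hat p(Z(s))=p(s)$, and $\hat p(x)=p(1)$ when $s\ge3/4$;

**(ii)** $|\hat p|\le1$ and $\|D^l\hat p\|\le C\delta^{-l}$ for $l\le r$;

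**(iii)** near each point, $\hat p=\lambda\cdot(p\circ\hat S)$ for continuous real functions $\lambda$ and $\hat S$ that do not depend on $p$, with $0\le\lambda\le1$.

*Proof.* Let $U$ be the open $\rho/2$-neighborhood of $Z([-1,2])$. For $x\in U$, choose $s'\in[-1,2]$ with $|x-Z(s')|<\rho/2$, and set
$$S(x)=s'+2^{-k}\operatorname{Arg}\big(z_ke^{-2^k\mathrm is'}\big).$$

This does not depend on $s'$. Indeed, each $z_j$ makes an angle less than $\pi/6$ with $e^{2^j\mathrm is'}$. For another choice $s''$, each number $2^j(s'-s'')$ is therefore within $\pi/3$ of $2\pi\mathbb Z$. Since $|s'-s''|<\rho$, induction on $j$ gives $|2^k(s'-s'')|\le\pi/3$. The two values of $2^kS(x)$ are then arguments of $z_k$ that differ by less than $2\pi$, so they agree.

Locally $S=2^{-k}\arg z_k$, with $|z_k|\ge\rho/2$. Thus $\|D^lS\|\le C2^{-k}\rho^{-l}$ for $1\le l\le r$. The chain rule gives
$$\|D^l(Z\circ S)\|\le C\rho^{1-l},\qquad\|D^l(p\circ S)\|\le C\delta^{-l}.$$

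On $U$ let $\chi(x)=\beta(8|x-Z(S(x))|/\rho)$, so that $\|D^l\chi\|\le C\rho^{-l}$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 1 on $[1/8,5/8]$ and vanishes outside $(0,3/4)$. Define
$$\hat p(x)=\omega(s)\chi(x)\,p(S(x))+(1-\omega(s))\,p(s).$$
The first term is supported within $\rho/4$ of $Z([-1,2])$, so it extends smoothly by zero. In the second term, $p$ is locally constant wherever $\omega\ne1$. This gives (i) and (ii).

If $1/8<s<5/8$, then $\hat p=\chi\cdot(p\circ S)$. Near any other point, $\chi\ne0$ implies $|S-s|\le\rho/4$, and hence $p(S)=p(s)$. This proves (iii). ∎

We now transfer these functions to the sphere. Let $d>2k+4$, and write points of $\mathbb R^d$ as $(x,y)$.

**Lemma 6.** Let $Y(x)$ be $C$-Lipschitz with $|Y|\le2$. Let $W(x,y)$ be smooth, with derivatives of order at most $r$ bounded on each fixed ball by constants depending only on $r$ and the radius. Assume that
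$$W(x,y)\ge cV^{-2}|y-Y(x)|^2,\qquad W\big(Z(s),Y(Z(s))\big)=0 .$$
Then there are a pair in $\mathcal F_r(CV^2)$ on $\mathbb S^d$ and a linear map $L:\mathbb R^{d+1}\to\mathbb R^d$, with $L$ independent of $W$ and $Y$, such that:

**(i)** the point $\gamma(0)$ is determined by $Y(Z(0))$, and the answer to a query $X$ is determined by the germ of $W$ at $LX$;

**(ii)** if $\varepsilon\le c$ and $\tilde\gamma$ is an $\varepsilon$-approximation, then the first coordinate of $L\tilde\gamma$ covers $[0.1,0.9]$. Every point $(x,y)$ of $L\tilde\gamma$ with $s\in[0.1,0.9]$ satisfies
$$W(x,y)\le C\varepsilon,\qquad|x-Z(s)|+|y-Y(Z(s))|\le CV\sqrt\varepsilon.\tag{10}$$

*Proof.* Let $\Gamma(s)=(Z(s),Y(Z(s)))$. This curve is $CV$-Lipschitz. By Lemma 4 and the assumptions,
$$|(x,y)-\Gamma(s)|\le CV\sqrt{P_0(x)+W(x,y)}.\tag{11}$$
By (9), there is a constant $K$ with $|\Gamma|\le K/2$ on $[0,1]$. Let $LX=K(X_1,\dots,X_d)$.

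Fix a smooth $\omega_0\ge0$ that equals 1 on $[-1,1/4]$ and vanishes on $[1/2,1]$. With $(x,y)=LX$, put $P=P_0+W+\omega_0(X_{d+1})$ and
$$f_1=a(s^2+P),\qquad f_2=a((s-1)^2+P).\tag{12}$$
The derivatives of the exponential map of the sphere are bounded independently of $d$. Hence (A1) holds for a small constant $a\in(0,1/2]$.

The minimizer $\gamma(t)$ is the point of the upper hemisphere with $L\gamma(t)=\Gamma(t)$, and
$$\operatorname{gap}_t=a\big((s-t)^2+P\big).$$
If $X_{d+1}\ge1/4$, then (11) gives
$$\operatorname{dist}(X,\gamma(t))\le C|LX-\Gamma(t)|\le CV\big(\sqrt P+|s-t|\big).$$
Otherwise $P\ge1$. So (A2) holds with $\kappa=CV^2$. Since $u=a(1-2s)$, (A3) holds as well. Statement (i) is clear.

Let $\varepsilon\le a/100$. Apply Definition 2(i) to $\gamma(0)$ and to $\gamma(1)$. This gives points of $L\tilde\gamma$ with $s\le0.1$ and with $s\ge0.9$, and continuity gives all values in between. For $s\in[0,1]$ we have $F(X)=F(\gamma(s))+aP(X)\mathbf 1$. Definition 2(ii) therefore gives $aP\le\varepsilon$ at these points of $\tilde\gamma$, and (10) follows from (11). ∎

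### 5.2 Lower Bound for Arbitrary Methods

**Theorem 3.** Let $r\ge3$. There are $c,C>0$ such that, for $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge C\log\kappa$, every randomized method for $\mathcal F_r(\kappa)$ on $\mathbb S^d$ needs at least $c\,Q_r(\kappa,\varepsilon)$ queries in the worst case.

*Proof.* Take $\nu=\min\{1/2,2/r\}$. Let $k$ be the largest integer for which the pairs from Lemma 6 lie in $\mathcal F_r(\kappa)$. Then $V^2\asymp\kappa$ and $k=O(\log\kappa)$. Set
$$\delta_0=V^{-2/(r-2)}.$$
We have $\delta_0=\rho$ for $r\ge4$, and $\delta_0=\rho^2$ for $r=3$.

We give one random instance for each term of (3). By conditioning on the random choices of the method, we may assume that the method is deterministic.

*Step 1: a hidden chain.* Let $T=\lfloor V/\delta_0\rfloor\asymp\kappa^{r/(2r-4)}$ and $D=\lceil200\ln(18T)\rceil$. Choose two orthogonal $D$-dimensional subspaces of the $y$-space. Let $v_0,\dots,v_T$ be independent uniform unit vectors, taken alternately from these two subspaces.

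Divide $[1/4,1/2]$ into $T$ equal intervals, numbered from 0. On interval $i$, let
$$v(s)=v_i\cos\vartheta(s)+v_{i+1}\sin\vartheta(s),$$
where $\vartheta$ is a rescaled copy of a fixed smooth function that goes from $0$ to $\pi/2$ and is constant near both ends. Extend $v$ by $v_0$ on the left and $v_T$ on the right. Then $|v|=1$ and $|v^{(l)}|\le CT^l$. Let $\hat v$ be the extension from Lemma 5 with $\delta=\delta_0$.

Fix a smooth $R_0:\mathbb R\to[0,1]$ that vanishes for $s\le3/4$ and equals 1 for $s\ge0.9$. Put $R=\delta_0+R_0(s)$ and $Y=R\hat v$, and define
$$b=\beta\Big(\frac{|y|}R\Big)\Big(1-\beta\Big(\frac{2\langle y,\hat v\rangle}R\Big)\Big),\qquad W=R^{r-2}\big(|y|^2+R^2-2b\langle y,Y\rangle\big).$$

We check the assumptions of Lemma 6.

- Since $0\le b\le1$ and $|Y|\le R$, we have $W\ge\frac12R^{r-2}|y-Y|^2\ge\frac12V^{-2}|y-Y|^2$.
- At $x=Z(s)$ and $y=Y(x)$, we have $|Y|=R$ and $b=1$. Hence $W=0$.
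- Wherever $\hat v$ is not locally constant, $R=\delta_0$. Thus $\|D^l\hat v\|\le CR^{-l}$ everywhere, and $Y$ is $C$-Lipschitz.
- On $|y|\le2R$, the derivatives of $y/R$ of order $l$ are also $O(R^{-l})$. The derivatives of $R^rb\langle y/R,\hat v\rangle$ of order $l\le r$ are therefore $O(R^{r-l})=O(1)$. The rest of $W$ is a polynomial in $R$ and $|y|^2$.

By Lemma 5(iii), the germ of $\hat v$ at $x$ involves only the $v_i$ with $i$ in a set $I(x)$ of at most three consecutive indices. This set does not depend on the random vectors. Suppose that
$$|\langle y,v_i\rangle|\le|y|/10\qquad\text{for all }i\in I(x).\tag{13}$$
Then either $|y|>2R$ or $|\langle y,\hat v\rangle|<R/2$, so $b$ vanishes near $(x,y)$.

Consider a method with $Q<T/2$ queries. Run it against a modified oracle, which answers query number $j$ truthfully if $\max I(x)\le2j$, and otherwise answers as if $b\equiv0$. In this run, query $j$ depends only on $v_0,\dots,v_{2j-2}$. If $\max I(x)>2j$, then all $v_i$ with $i\in I(x)$ are independent of that query.

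A uniform unit vector $v\in\mathbb R^D$ satisfies $\mathbb P(|\langle e,v\rangle|>1/10)\le2e^{-D/200}$ for every fixed $e$ with $|e|\le1$ [21]. So (13) fails at such a query with probability at most $6e^{-D/200}$.

The output of the modified run is independent of $v_T$. At its first point with $s=0.9$, if there is one, we have $\hat v=v_T$. Hence $b=0$ there, except with probability $2e^{-D/200}$.

With probability at least $1-6Te^{-D/200}\ge2/3$, the true and modified runs therefore coincide, and the output either misses $s=0.9$ or has a point there with $W\ge R^r\ge1$. By Lemma 6(ii), it is then not an $\varepsilon$-approximation. At least $T/2$ queries are needed.

*Step 2: hidden signs.* For a large constant $C_1$, set
$$A=C_1V\sqrt\varepsilon,\qquad\delta=(A/V^2)^{1/(r-1)}.$$
Then $V/\delta\asymp(\kappa^r/\varepsilon)^{1/(2r-2)}$. If $\delta>\delta_0/2$, Step 1 already gives a bound of this order. So assume $\delta\le\delta_0/2$. Then $A/\delta=V^2\delta^{r-2}\le1/2$.

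Let $T'=\lfloor V/\delta\rfloor$. Let $p$ be a sum of $T'$ bumps of width $c/T'$ with disjoint supports in $[1/4,1/2]$. Choose them so that $|p|\le1$ and the values $p(s_l)$ at their centers are independent uniform signs. Extend $p$ by Lemma 5. For a fixed unit vector $e$, put
$$Y=A\hat p\,e,\qquad W=V^{-2}\big|y-\beta(|y|/\delta)Y\big|^2 .$$

Since $|Y|\le\delta/2$, we have $W\ge V^{-2}|y-Y|^2/9$, and $W=0$ at $y=Y$. The derivatives of $W-V^{-2}|y|^2$ of order $l\le r$ are
$$O(V^{-2}A\delta^{1-l})=O(\delta^{r-l}).$$
Thus Lemma 6 applies, with constants independent of $C_1$.

For $C_1$ large, (10) shows that $\langle y,e\rangle$ has the sign $p(s_l)$ at every point of an $\varepsilon$-approximation with $s=s_l$. Such a curve therefore determines all $T'$ signs. The initial point reveals none of them, and by Lemma 5(iii) each query reveals at most one. A method with fewer than $T'$ queries succeeds with probability at most $1/2$. ∎

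Theorems 2 and 3 show that the complexity on these spheres is $\Theta(Q_r(\kappa,\varepsilon))$. For $r=3,4$, Theorem 1 shows that neither randomization nor higher derivatives can improve on Algorithm 1 by more than a constant factor.

### 5.3 Lower Bound for Interpolation Schemes

On the sphere, each piece produced by Algorithm 1 lies in the linear span of $x_i$ and three tangent vectors. The same is true of the scheme in [1, 2], and a geodesic piece lies in the span of two vectors. The next theorem uses only this property. It allows arbitrary anchors and parameterizations, chosen with full knowledge of the objectives.

**Theorem 4.** Let $r\ge3$ and $m\ge2$. There are $c,C>0$, depending only on $r$ and $m$, such that for $\kappa\ge C$, $0<\varepsilon\le c$ and $d\ge C\log\kappa$, some pair in $\mathcal F_r(\kappa)$ on $\mathbb S^d$ has the following property. If an $\varepsilon$-approximation consists of $N$ arcs, each contained in a linear subspace of $\mathbb R^{d+1}$ of dimension at most $m$, then
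$$N\ge c\min\big\{\varepsilon^{-1/2},\ \kappa^{1-1/m}\varepsilon^{-1/(2m)}\big\}.$$

*Proof.* Take $\nu=1/2$, so that $V^2=V/\rho=2^k$. Let $k$ be the largest integer with $2^k\le c_1\min\{\kappa,\varepsilon^{-1/2}\}$, where $c_1$ is a small constant. Apply Lemma 6 with $Y=0$ and $W=|y|^2$.

Consider the real and imaginary parts of the last $\lfloor(m+1)/2\rfloor$ variables $\zeta_j$, together with $w$ if $m$ is even. These are $m+1$ linear functions on $\mathbb R^{d+1}$. On any one arc, some combination of them with a unit coefficient vector vanishes.

At $Z(s)$ this combination equals $\tau(2^ks)$. Here $\tau$ belongs to a fixed space $\mathcal T$ of trigonometric polynomials of dimension $m+1$, with frequencies $1,\frac12,\dots$, and also $0$ if $m$ is even. Let $I$ be the interval of values $s\in[0.1,0.9]$ taken on the arc. By (10),
$$|\tau|\le CV\sqrt\varepsilon/\rho=C2^k\sqrt\varepsilon\qquad\text{on }2^kI.\tag{14}$$

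The space $\mathcal T$ is the solution space of a linear differential equation of order $m+1$ with constant coefficients. Translations preserve the norm of the coefficient vector. Hence $\sum_{l=0}^m|\tau^{(l)}|\ge c$ and $|\tau^{(m+1)}|\le C$ at every point.

On an interval of length $\lambda\le1$, the Taylor polynomial of $\tau$ of degree $m$ at an endpoint therefore has maximum modulus at least $c\lambda^m$. The remainder is at most $C\lambda^{m+1}$. Consequently there is a constant $\lambda_0>0$ such that $\max|\tau|\ge c\min\{\lambda,\lambda_0\}^m$ on every interval of length $\lambda$.

The right side of (14) is at most $Cc_1$. For small $c_1$ we obtain $2^k|I|\le C(2^k\sqrt\varepsilon)^{1/m}$. The $N$ intervals cover $[0.1,0.9]$, so
$$N\ge c\,2^{k(1-1/m)}\varepsilon^{-1/(2m)}.$$
The choice of $k$ gives the claim. ∎

**Remark 3.** For $r\ge5$ and $\varepsilon\le\kappa^{-2}$, Theorems 1 and 4 show that cubic Hermite interpolation on these spheres needs $\Theta(\kappa^{3/4}\varepsilon^{-1/8})$ anchors in the worst case. For $\varepsilon\ge\kappa^{-2}$, no fixed $m$ beats the order $\varepsilon^{-1/2}$ of a plain grid. At $\varepsilon=\kappa^{-2}$, every fixed $m$ needs $\Omega(\kappa)$ pieces, whereas $Q_r\asymp\kappa^{(r+2)/(2r-2)}=o(\kappa)$ for $r\ge5$. Thus interpolation schemes that spend at least one evaluation per piece attain the optimal complexity for all accuracies only when $r\le4$.

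### 5.4 Strongly Convex Objectives

The problems above are nonconvex. At high accuracy, convexity makes little difference.

**Theorem 5.** Let $r\ge3$. There is $C>0$ such that the following holds for $\kappa\ge C$, $0<\varepsilon\le\kappa^{-6r}$ and $d\ge C\log\log\kappa$. Every randomized method for the pairs in $\mathcal F_r(\kappa)$ on $\mathbb R^d$ whose two objectives are $\kappa^{-1}$-strongly convex needs at least $Q_r(\kappa,\varepsilon)/(\log\kappa)^C$ queries in the worst case.

*Proof.* In this range the second term of (3) dominates. We construct a long convex path and hide signs along it.

For $z\in\mathbb C$, let $\Psi(z)=\beta(|z|/K_1)z$. Choose $K_1\ge1$ so large that $\|D^2\Psi\|\le1/4$, and put
$$B(\theta,z)=|z|^2+1-2\langle\Psi(z),e^{\mathrm i\theta}\rangle .$$
This function is nonnegative and vanishes at $z=e^{\mathrm i\theta}$. Its derivatives of orders $2,\dots,r$ are bounded. For some $C_2\ge1$, its second derivative in any direction $(\theta',z')$ is at least
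$$\tfrac32|z'|^2-C|\theta'||z'|-C\theta'^2\ge|z'|^2-C_2\theta'^2.$$

Start with $z_0=s$, $\Phi_0=s^2$ and $\sigma_0=1$. Given $b_j\in[100,100\,\sigma_{j-1}^{-1/r}]$, define
$$\sigma_j=\frac{\sigma_{j-1}}{2C_2b_j^2},\qquad\Phi_j=\Phi_{j-1}+\sigma_jB(b_j\operatorname{Re}z_{j-1},z_j).$$
By induction, $\Phi_j$ is $\sigma_j$-strongly convex in $(s,z_1,\dots,z_j)$. The derivatives of the new term of orders $2,\dots,r$ are $O(\sigma_jb_j^r)=O(\sigma_{j-1}^{2/r})$, and these bounds have a bounded sum.

If $b_j$ is as large as allowed, then $\sigma_j\le\frac12\sigma_{j-1}^{1+2/r}$. Let $C_3$ be a constant to be fixed below. Taking all $b_j$ maximal except possibly the last, we reach $\sigma_J\in[C_3/\kappa,CC_3/\kappa]$ with $J=O(\log\log\kappa)$.

The minimizer $x(t)$ of $\Phi_J-2ts$ has $s=t$ and $z_j=\exp(\mathrm ib_j\operatorname{Re}z_{j-1})$. As $t$ runs through $[1/4,1/2]$, $\operatorname{Re}z_1$ crosses $[-1,1]$ at least $b_1/20$ times. Each crossing by $\operatorname{Re}z_{j-1}$ produces at least $b_j/20$ crossings by $\operatorname{Re}z_j$. This part of the curve therefore has length
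$$\mathcal L\ge\prod_{j\le J}\frac{b_j}{20}=\frac{\sigma_J^{-1/2}}{(20\sqrt{2C_2})^J}\ge\frac{\sqrt\kappa}{(\log\kappa)^C}.$$

For a large constant $C_1$, set $A=C_1\sqrt{\varepsilon/\sigma_J}$ and $\delta=(\sigma_JA)^{1/(r-1)}$. Since $\varepsilon\le\kappa^{-6r}$, we have $\delta=o(\kappa^{-3})$ and $A/\delta=o(1)$ as $\kappa\to\infty$.

Choose points $x_l$ on this part of the curve, at arclength spacing $10\delta$. They are at least $5\delta$ apart. This is clear for two points whose first coordinates differ by $5\delta$ or more. For the other pairs, implicit differentiation gives $|x'|\ge1$ and $|x''|\le C\kappa^3$, so the chord is at least half as long as the arc.

Add variables $y$ to reach dimension $d$, and fix a unit vector $e$. With independent uniform signs, put
$$Y(x)=Ae\sum_l\pm\beta(|x-x_l|/\delta),\qquad P=\Phi_J-s^2+\sigma_J\big|y-\beta(|y|/\delta)Y(x)\big|^2 .$$
The last term differs from $\sigma_J|y|^2$ by a function whose derivatives of order $j\le r$ are $O(\sigma_JA\delta^{1-j})=O(\delta^{r-j})$. In particular, the Hessian of this difference is $o(\sigma_J)$. So $s^2+P$ is $\sigma_J/2$-strongly convex, and its derivatives of orders $2,\dots,r$ are bounded independently of $C_1$ and $C_3$.

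Define $f_1,f_2$ by (12) with a small constant $a$, and take $C_3=2/a$. The pair then belongs to the required class.

As in Lemma 6, an $\varepsilon$-approximation attains every $s\in[1/4,1/2]$, with $aP\le\varepsilon$. By strong convexity, such a point is within $C\sqrt{\varepsilon/\sigma_J}<A$ of $\gamma(s)=(x(s),Y(x(s)))$. The curve therefore determines all the signs, while the initial point reveals none and each query reveals at most one. The number of signs is at least
$$\frac{\mathcal L}{10\delta}\ge\frac{(\kappa^r/\varepsilon)^{1/(2r-2)}}{(\log\kappa)^C}.\qquad∎$$

## 6 Conclusions

Under quadratic growth and bounds on $r\ge3$ derivatives, a bi-objective Pareto front can be traced from one endpoint with $O(Q_r(\kappa,\varepsilon))$ evaluations, and this is optimal on spheres of dimension at least $C\log\kappa$. With adaptive weights, the combination of Newton continuation and Hermite interpolation proposed in [1] attains this bound for $r=3$ and $r=4$. For smoother objectives, the solution curve can oscillate on a finer scale than the one on which the objectives need to be sampled, and modeling the objectives takes fewer evaluations than interpolating the curve.

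Three questions remain open. For $r\ge5$, we do not know whether $Q_r$ can be attained in every dimension with gradients and Hessians alone, or with tractable subproblems. We have not removed the logarithmic factor in Theorem 5. Our lower bounds also let the dimension grow slowly with $\kappa$, so the complexity in a fixed dimension is undetermined.

## References

[1] K. Liu, P.-A. Absil, J. Chen. MPFA: A Pareto front approximation method for Riemannian bi-objective optimization. arXiv:2609.09857 (2026).

[2] R. Zimmermann. Hermite interpolation and data processing errors on Riemannian matrix manifolds. SIAM J. Sci. Comput. 42 (2020).

[3] C. Hillermeier. *Nonlinear Multiobjective Optimization: A Generalized Homotopy Approach*. Birkhäuser (2001).

[4] M. Bolten, O. T. Doganay, H. Gottschalk, K. Klamroth. Tracing locally Pareto-optimal points by numerical integration. SIAM J. Control Optim. 59 (2021).

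[5] A. Manoj, M. E. Kavousanakis, S. Liu, I. G. Kevrekidis. Singularities in multi-objective optimization and their crossing during continuation. arXiv:2607.02803 (2026).

[6] J. Giesen, J. Müller, S. Laue, S. Swiercy. Approximating concavely parameterized optimization problems. NIPS (2012).

[7] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. ICML (2019).

[8] E. H. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. Optim. Lett. 15 (2021).

[9] H. Liu, P. Grigas. New methods for parametric optimization via differential equations. arXiv:2306.08812 (2023).

[10] Q. Dong, P. Grigas, V. Gupta. Beyond discretization: Learning the optimal solution path. AISTATS (2025).

[11] B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. 3 (2012).

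[12] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Math. Program. 195 (2022).

[13] Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM (1994).

[14] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program. 186 (2021).

[15] H.-T. Chiang, G. Xu, R. D. Somma. Improved bounds for eigenpath traversal. Phys. Rev. A 89 (2014).

[16] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. Optim. Methods Softw. 28 (2013).

[17] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989).

[18] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184 (2020).

[19] J. F. Traub, G. W. Wasilkowski, H. Woźniakowski. *Information-Based Complexity*. Academic Press (1988).

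[20] N. Boumal. *An Introduction to Optimization on Smooth Manifolds*. Cambridge University Press (2023).

[21] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press (1997).
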